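\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\EF}{\textsf{EF21}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eqdef}{:=}
\newcommand{\Exp}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqnorm}[1]{\|#1\|^2}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\newcommand{\wL}{\widetilde{L}}
\newcommand{\finf}{f^{\inf}}

\title{\bf EF21 via the Triangle Inequality:\\
A Simpler Proof of the Same Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error feedback method \EF{} of \citet{EF21} reaches an $O(1/T)$ rate on smooth
nonconvex distributed problems with any contractive compressor. The standard proof
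derives a recursion containing a free parameter, optimizes the parameter, builds a
Lyapunov function, and resolves a quadratic inequality for the stepsize. We prove the
same theorem, with the same assumptions, stepsizes and constants, in under a page and
with no auxiliary lemmas. The idea is to treat the errors of all nodes in all rounds as
a single vector. One triangle inequality bounds the length of this vector by a fraction
of itself plus a multiple of the length of the vector of steps, and the constants of the
theorem can be read off. With a different norm, the same lines prove the later
improvement from the quadratic to the arithmetic mean of the smoothness constants. The
linear rate for Polyak-{\L}ojasiewicz functions is recovered as well.
\end{abstract}

\tableofcontents

\section{Introduction}

When a model is trained on many machines, exchanging gradients can take longer than
computing them. {\bf Compression} shortens the messages, but biased compressors such as
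Top-$k$ can destroy convergence, and {\bf error feedback} \citep{Seide} is the usual
repair. We study it on the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\left[f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x)\right],
\end{equation}
where node $i$ holds the smooth, possibly {\bf nonconvex} function $f_i$, and the $n$
functions need not resemble each other. The basic guarantee in this setting is the
$O(1/T)$ theorem for \EF{} due to \citet[Theorem~1]{EF21}.\footnote{Theorem and appendix
numbers for that paper refer to the arXiv version of June 2021.} Our aim is a simpler
proof of that theorem.

Section~\ref{sec:background} reviews the method and its known analyses, and lists our
contributions. Section~\ref{sec:results} explains the idea and states the theorems, and
Section~\ref{sec:relation} compares the new proof with the old one. The complete proof of
the main theorem is Appendix~\ref{app:main}.

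\section{Background and Motivation}\label{sec:background}

\subsection{Contractive compressors and \EF}

A possibly randomized map $\cC:\R^d\to\R^d$ belongs to the class $\mathbb{B}(\alpha)$,
where $0<\alpha\le1$, if
\begin{equation}\label{eq:compressor}
\Exp{\sqnorm{\cC(v)-v}}\le(1-\alpha)\sqnorm{v}\qquad\text{for all }v\in\R^d.
\end{equation}
Given such a map, a stepsize $\gamma>0$, a point $x^0\in\R^d$ and arbitrary, possibly
random, vectors $g_1^0,\dots,g_n^0$, the \EF{} method iterates
\begin{equation}\label{eq:EF21}
g^t=\frac1n\sum_{i=1}^n g_i^t,\qquad
x^{t+1}=x^t-\gamma g^t,\qquad
g_i^{t+1}=g_i^t+\cC\big(\nabla f_i(x^{t+1})-g_i^t\big).
\end{equation}
The default initialization is $g_i^0=\cC(\nabla f_i(x^0))$. Every round uses fresh
randomness; independence across nodes is not required.

\subsection{The known proofs, and where their effort goes}

The analysis of \citet[Appendices C and D]{EF21} rests on four lemmas. The first uses
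Young's inequality with a parameter $s>0$ to obtain a recursion for the distortion
\begin{equation}\label{eq:G}
G^t\eqdef\frac1n\sum_{i=1}^n\sqnorm{g_i^t-\nabla f_i(x^t)}.
\end{equation}
The second finds the best $s$ by solving a one-dimensional optimization problem. The third
is the descent lemma of \citet{PAGE}, and the fourth handles a quadratic inequality in
$\gamma$. The lemmas are then assembled into a proof that a suitable combination of
$f(x^t)$ and $G^t$ decreases in expectation.

To our knowledge, later proofs of the theorem keep this design. \citet{BW} extend it to
several variants of the method, \citet{PermK} run it with sharper smoothness constants,
and \citet{3PC} take the recursion as the definition of a class of compressors, which they
verify for \EF{} with the same parameter $s$. \citet{Reloaded} enlarge the stepsize by
inserting smoothness-dependent weights into \eqref{eq:G}.

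Two other lines of work prove different theorems. \citet{Tight1,Tight2} find tight
Lyapunov functions with computer assistance, assuming strong convexity.
\citet[Lemma~5]{Normalized} use the triangle inequality round by round in place of Young's
inequality, which makes theirs the analysis closest to ours. It concerns a normalized
method, whose steps have a prescribed length, and it bounds the unsquared gradient norm.

\begin{quote}\em
Can the triangle inequality handle \EF{} itself, without any loss in the constants?
\end{quote}

\subsection{Summary of contributions}

\begin{itemize}
\item[] {\bf A. A simpler proof.} We prove the $O(1/T)$ theorem at full strength
(Theorem~\ref{thm:main}), including randomized compressors and arbitrary initialization.
The proof has no parameter to tune and no Lyapunov function; see Table~\ref{tbl:compare}.

\item[] {\bf B. The linear rate.} The two inequalities in this proof also give the original
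result for Polyak-{\L}ojasiewicz functions (Theorem~\ref{thm:PL}).

\item[] {\bf C. The arithmetic mean without weights.} Changing the norm in the proof gives
Theorem~\ref{thm:AM}, which implies both the original theorem and its refinement by
\citet{Reloaded}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tbl:compare}
\begin{tabular}{lp{0.38\linewidth}p{0.38\linewidth}}
\toprule
\bf Task & \bf \citet{EF21} & \bf This paper\\
\midrule
distortion & recursion for each node and round, with a free parameter $s$ (App.~C.1)
 & one triangle inequality for the whole run, squared by convexity\\
constants & minimization over $s$ (App.~C.2) & nothing to choose\\
descent & cited lemma (App.~C.3) & same inequality, derived in place\\
stepsize & lemma on $a\gamma^2+b\gamma\le1$ (App.~C.4)
 & $\kappa^2\le\kappa$ for $\kappa\in[0,1]$\\
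assembly & Lyapunov function (App.~D) & one substitution\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:results}

Throughout, $q\eqdef\sqrt{1-\alpha}$. The constants of \citet{EF21} are
$\theta\eqdef1-q$ and $\beta\eqdef q^2/\theta$, so that $\sqrt{\beta/\theta}=q/\theta$.

\subsection{The trajectory norm}\label{sec:idea}

In each round the error $g_i^t-\nabla f_i(x^t)$ is first displaced, because the gradient
moves, and then shrunk by the factor $q$. There are three ways to record this.

\paragraph{Squaring first.} Expanding the squared norm of the displaced error creates a
cross term. Splitting it introduces the parameter $s$, and with it the work described above.

\paragraph{Never squaring.} The triangle inequality has no cross term. Summed over the
rounds, however, it controls a sum of norms, whereas we need a sum of squared norms.

\paragraph{Squaring last.} The square root of the sum we need is itself a norm. For an
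array $(v_i^t)$ of random vectors, with $1\le i\le n$ and $0\le t<T$, define
\begin{equation}\label{eq:norm}
\tn{v_i^t}\eqdef\left(\sum_{t=0}^{T-1}\frac1n\sum_{i=1}^n\Exp{\sqnorm{v_i^t}}\right)^{1/2}.
\end{equation}
Here $i$ and $t$ are dummy indices. This is an $L^2$ norm, so it obeys the triangle
inequality. We summarize the whole run by two numbers,
\begin{equation}\label{eq:DR}
D\eqdef\tn{g_i^t-\nabla f_i(x^t)}\qquad\text{and}\qquad R\eqdef\tn{g^t}.
\end{equation}
Displacing and shrinking all errors at once gives back the same array, shifted by one
round. If $G^0=0$, the shift cannot reduce its norm. Hence $D\le q(D+\gamma\wL R)$, where
$\wL$ is the smoothness constant defined below, and so
\begin{equation}\label{eq:exact}
D\le\gamma\wL\,\frac{q}{1-q}\,R .
\end{equation}
The factor $\sqrt{\beta/\theta}$ thus comes from solving a linear inequality.

Bounding the norm of an entire signal in terms of itself is the small-gain argument of
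control theory \citep{Zames}, which \citet{Xu} and \citet{Nedic} used for gradient
tracking. We borrow this idea. Our observation is that in the norm \eqref{eq:norm} it
yields exactly the \EF{} theorem.

\subsection{Theory}

\begin{assumption}\label{as:main}
For each $i$, the gradient $\nabla f_i$ is $L_i$-Lipschitz, and
$\finf\eqdef\inf f>-\infty$.
\end{assumption}

Let $L$ be a Lipschitz constant of $\nabla f$, and let
$\wL\eqdef(\frac1n\sum_iL_i^2)^{1/2}$. All three theorems concern the method
\eqref{eq:EF21} with $\cC\in\mathbb{B}(\alpha)$.

\begin{theorem}[{\citealp[Theorem~1]{EF21}}]\label{thm:main}
Suppose that Assumption~\ref{as:main} holds and
\begin{equation}\label{eq:stepsize}
0<\gamma\le\left(L+\wL\sqrt{\beta/\theta}\right)^{-1}.
\end{equation}
For $T\ge1$, a point $\hat x^T$ drawn uniformly at random from $x^0,\dots,x^{T-1}$ satisfies
\begin{equation}\label{eq:rate}
\Exp{\sqnorm{\nabla f(\hat x^T)}}\le
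\frac{2\left(f(x^0)-\finf\right)}{\gamma T}+\frac{\Exp{G^0}}{\theta T}.
\end{equation}
\end{theorem}

A linear rate requires one more assumption.

\begin{assumption}[Polyak-{\L}ojasiewicz]\label{as:PL}
The function $f$ has a minimizer $x^\star$, and for some $\mu>0$ the inequality
$2\mu(f(x)-f(x^\star))\le\sqnorm{\nabla f(x)}$ holds on $\R^d$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~2]{EF21}}]\label{thm:PL}
Suppose that Assumptions~\ref{as:main} and~\ref{as:PL} hold and
\[
0<\gamma\le\min\left\{\left(L+\wL\sqrt{2\beta/\theta}\right)^{-1},\
\frac{\theta}{2\mu}\right\}.
\]
Then $\Psi^t\eqdef f(x^t)-f(x^\star)+\frac\gamma\theta G^t$ satisfies
$\Exp{\Psi^T}\le(1-\gamma\mu)^T\Exp{\Psi^0}$ for every $T\ge0$.
\end{theorem}

\subsection{Another norm gives a larger stepsize}

Averaging over the nodes before squaring leads to the quantities
\[
\bar L\eqdef\frac1n\sum_{i=1}^nL_i,\qquad
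A^t\eqdef\left(\frac1n\sum_{i=1}^n\sqrt{\Exp{\sqnorm{g_i^t-\nabla f_i(x^t)}}}\right)^2.
\]

\begin{theorem}\label{thm:AM}
Theorem~\ref{thm:main} remains true with $\bar L$ in place of $\wL$ in
\eqref{eq:stepsize} and $A^0$ in place of $\Exp{G^0}$ in \eqref{eq:rate}.
\end{theorem}

For any positive weights $w_i$ summing to one, the Cauchy--Schwarz inequality gives
\[
A^0\le\frac1n\sum_{i=1}^n\frac1{nw_i}\Exp{\sqnorm{g_i^0-\nabla f_i(x^0)}}.
\]
Since $\bar L\le\wL$, the choice $w_i=1/n$ recovers Theorem~\ref{thm:main}. The choice
$w_i=L_i/\sum_jL_j$ recovers the theorem of \citet[Section~2.4]{Reloaded}, to whom the
larger stepsize is due. In particular, that stepsize is also valid with the original,
unweighted $G^0$.

\section{Relationship between the Two Proofs}\label{sec:relation}

Step~2 of our proof is the descent computation of \citet{PAGE}, which the original proof
also uses. The simplification lies in the treatment of compression, which originally took
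the other three lemmas and the Lyapunov function. Here it is the chain \eqref{eq:chain}
and its square \eqref{eq:gain}.

When $G^0=0$, even the squaring can be skipped, as \eqref{eq:exact} shows. To obtain the
term $\Exp{G^0}/\theta$ in general, we use once that $(qa+\theta b)^2\le qa^2+\theta b^2$
for real $a,b$. This is a scalar instance of Young's inequality, and for $T=1$ the bound
\eqref{eq:gain} is the original recursion at the optimal $s$. The difference is that the
weights need not be searched for: the chain already ends in a convex combination.

Finally, apart from square integrability, the compressor enters our proof only through the
first inequality of \eqref{eq:chain}. Theorem~\ref{thm:main} therefore holds for any
square-integrable estimators $g_i^t$ that satisfy this one aggregate inequality, even if
the error fails to contract at some nodes or in some rounds.

\clearpage
\appendix
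\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume $\Exp{G^0}<\infty$. By induction, \eqref{eq:compressor} and the Lipschitz
property make all $x^t$, $\nabla f_i(x^t)$ and $g_i^t$ square integrable, so $D$ and $R$ in
\eqref{eq:DR} are finite. Put $\kappa\eqdef\gamma\wL q/\theta$.

\medskip\noindent{\bf STEP 1.}
We have $g_i^{t+1}-\nabla f_i(x^{t+1})=\cC(v)-v$ for $v=\nabla f_i(x^{t+1})-g_i^t$. Apply
\eqref{eq:compressor} conditionally on $v$, and then the triangle inequality together with
$\norm{\nabla f_i(x^t)-\nabla f_i(x^{t+1})}\le\gamma L_i\norm{g^t}$:
\begin{equation}\label{eq:chain}
\tn{g_i^{t+1}-\nabla f_i(x^{t+1})}
\;\le\; q\,\tn{g_i^t-\nabla f_i(x^{t+1})}
\;\le\; q\big(D+\gamma\wL R\big)
\;=\; qD+\theta\kappa R.
\end{equation}
The square of the left side is $\sum_{t=1}^T\Exp{G^t}=D^2-\Exp{G^0}+\Exp{G^T}$. Since
$q+\theta=1$, the square of the right side is at most $qD^2+\theta\kappa^2R^2$ by
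convexity. Therefore
\begin{equation}\label{eq:gain}
D^2-\kappa^2R^2\le\frac{\Exp{G^0}-\Exp{G^T}}{\theta}.
\end{equation}

\medskip\noindent{\bf STEP 2.}
The usual quadratic upper bound for a function with $L$-Lipschitz gradient
\citep[Lemma~1.2.3]{Nesterov} reads
$f(x^{t+1})\le f(x^t)-\gamma\langle\nabla f(x^t),g^t\rangle+\frac{L\gamma^2}{2}\sqnorm{g^t}$.
Hence
\begin{align}
\sqnorm{\nabla f(x^t)}
&=2\langle\nabla f(x^t),g^t\rangle+\sqnorm{g^t-\nabla f(x^t)}-\sqnorm{g^t}\notag\\
&\le\frac2\gamma\left(f(x^t)-f(x^{t+1})\right)+\sqnorm{g^t-\nabla f(x^t)}
-(1-\gamma L)\sqnorm{g^t}.\label{eq:descent}
\end{align}

\medskip\noindent{\bf COMBINING THE STEPS.}
Condition \eqref{eq:stepsize} says that $\kappa\le1-\gamma L$, so
$\kappa^2\le\kappa\le1-\gamma L$. Also $\sqnorm{g^t-\nabla f(x^t)}\le G^t$ by Jensen's
inequality. Summing \eqref{eq:descent} and taking expectations thus gives
\[
\sum_{t=0}^{T-1}\Exp{\sqnorm{\nabla f(x^t)}}
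\le\frac{2\left(f(x^0)-\finf\right)}{\gamma}+D^2-\kappa^2R^2
\overset{\eqref{eq:gain}}{\le}
\frac{2\left(f(x^0)-\finf\right)}{\gamma}+\frac{\Exp{G^0}}{\theta}.
\]
Division by $T$ yields \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:PL}}\label{app:PL}

Once \eqref{eq:gain} and \eqref{eq:descent} are available, the computation is essentially
that of \citet[Appendix~E]{EF21}.

\begin{proof}
Again we may assume $\Exp{G^0}<\infty$. Write $\delta^t\eqdef\Exp{f(x^t)-f(x^\star)}$,
$u^t\eqdef\Exp{G^t}$ and $r^t\eqdef\Exp{\sqnorm{g^t}}$; all are finite by square
integrability. Step~1 used neither the bound on $\gamma$ nor the fact that $x^0$ is
deterministic. Applied to round $t$ alone, it gives
$u^t-\kappa^2r^t\le(u^t-u^{t+1})/\theta$. The stepsize condition now implies
$\sqrt2\,\kappa\le1-\gamma L$, so $2\kappa^2\le1-\gamma L$. By Assumption~\ref{as:PL} and
\eqref{eq:descent},
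\[
2\mu\delta^t+u^t
\le\frac2\gamma(\delta^t-\delta^{t+1})+2(u^t-\kappa^2r^t)
\le\frac2\gamma\Exp{\Psi^t-\Psi^{t+1}}.
\]
Since $2\mu\gamma/\theta\le1$, the left side is at least $2\mu\Exp{\Psi^t}$. Thus
$\Exp{\Psi^{t+1}}\le(1-\gamma\mu)\Exp{\Psi^t}$, and the claim follows by induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:AM}}\label{app:AM}

\begin{proof}
We may assume $A^0<\infty$, which is equivalent to $\Exp{G^0}<\infty$. Write
$|v|\eqdef(\Exp{\sqnorm{v}})^{1/2}$ and repeat Appendix~\ref{app:main} with
$\kappa\eqdef\gamma\bar Lq/\theta$ and with \eqref{eq:norm} replaced by
\[
\tn{v_i^t}\eqdef
\left(\sum_{t=0}^{T-1}\Big(\frac1n\sum_{i=1}^n|v_i^t|\Big)^2\right)^{1/2}.
\]
This expression is homogeneous and nondecreasing in the numbers $|v_i^t|$, and it inherits
the triangle inequality from $|\cdot|$ and the Euclidean norm on $\R^T$. The value of $R$
is unchanged, while
\[
D^2=\sum_{t=0}^{T-1}A^t\qquad\text{and}\qquad
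\tn{\nabla f_i(x^t)-\nabla f_i(x^{t+1})}\le\gamma\bar LR .
\]
So \eqref{eq:chain} holds with $\bar L$ in place of $\wL$, and squaring it gives
$D^2-\kappa^2R^2\le(A^0-A^T)/\theta$. Step~2 is unaffected. When combining the steps,
replace Jensen's inequality by $\Exp{\sqnorm{g^t-\nabla f(x^t)}}\le A^t$, which is the
triangle inequality for $|\cdot|$. The last display of Appendix~\ref{app:main} then holds
with $A^0$ in place of $\Exp{G^0}$.
\end{proof}

\end{document}
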